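# The inverse maximum flow problem under a symmetric norm: a sublogarithmic approximation in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible flow in a directed network with $m$ arcs is to be turned into a maximum flow by a change of capacities that is small in a prescribed symmetric norm. This problem is equivalent to the minimum-norm $s$–$t$ cut problem, for which the best known polynomial-time approximation ratio was $O(\log m)$. We give a randomized polynomial-time algorithm with ratio $O((\log m)^{1-\gamma})$, where $\gamma>0$ is a small absolute constant. It produces one list of solutions that serves all symmetric norms at once. The result also holds when lower bounds may be modified, and for the inverse minimum flow problem.

**Keywords.** Inverse combinatorial optimization, maximum flow, symmetric norm, minimum-norm cut, approximation algorithm.

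**Mathematics Subject Classification.** 90C27, 90C35, 68W25.

## 1. Introduction

In inverse optimization a feasible solution is known in advance, and the data must be adjusted as little as possible to make it optimal. The adjustment is measured by a norm, and the literature has mostly treated one norm at a time [12]. For the inverse maximum flow problem, Yang, Zhang and Ma [17] reduced the $l_1$ case to a minimum cut computation. Deaconu [9] solved the $l_\infty$ case in $O(m\log n)$ time for $n$ nodes and $m$ arcs, and noticed that his feasibility test works for every norm. Hamming distances were treated by Liu and Zhang [15].

We look for a single method for all norms that treat the arcs alike. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $l_p$ norms, the sum of the $k$ largest absolute values, and maxima of positive multiples of such norms. We write IMFS for the inverse maximum flow problem under a symmetric norm.

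IMFS is equivalent to finding a directed $s$–$t$ cut whose vector of arc weights has minimum norm. Approximation under general symmetric norms was initiated by Chakrabarty and Swamy [5]. Chen, Li, Rabani and Zhang [7, Th. 4.5] obtained the ratio $O(\log m)$ for every problem whose min-sum version is polynomial. They improved it for paths and for several covering problems. For cuts they showed that the natural linear relaxation has a large integrality gap [7, Sect. 7.3], and we know of no better polynomial-time ratio. We lower the exponent of the logarithm.

**Theorem 1.1** (main result). *There are an absolute constant $\gamma>0$ and a randomized polynomial-time algorithm with the following property. Given a feasible instance of IMFS, without the norm, it outputs a list of feasible capacity vectors. With probability at least $1/2$, for every symmetric norm the list contains a vector whose cost is $O((\log m)^{1-\gamma})$ times the optimum.*

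Thus the norm is needed only to compare the members of the list. We have not optimized $\gamma$, which is very small, or the degree of the polynomial.

The proof has three parts.

1. A semidefinite program divides the nodes into cells. Rounding a linear relaxation is then cheap outside a few large cells, and these cells are almost unsplit by the optimal cut.
2. A limited number of guesses divides the nodes into three ordered pieces. Each piece either carries a smaller share of the optimal cut or has far fewer candidate arcs for it.
3. The pieces are solved recursively and independently. Either their solutions can be joined, or we learn a new constraint for the relaxation.

Several tools are borrowed. The reduction to budgets in Section 2 follows [5, 7]. The cells use the structure theorem of Arora, Rao and Vazirani [3] and the directed semimetrics of [1]. Their construction resembles weak regularity [10], and their role resembles that of unbreakable sets [8]. The guesses are counted by a weighted majority argument [14].

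Section 2 reduces IMFS to a budgeted cut problem. Section 3 contains auxiliary results and Section 4 the algorithm. Section 5 gives examples. Section 6 treats lower bounds and minimum flows.

## 2. The IMFS problem

Let $G=(N,A,c,s,t)$ be a directed network with rational capacities $c$ and $m\ge2$ arcs. Parallel arcs are allowed and loops are not. Let $f$ be a feasible flow, and let $\delta(a)\ge0$ be the largest permitted decrease of $c(a)$. IMFS is the problem

$$
\min\ \|c-\bar c\|\quad\text{subject to}\quad \bar c\ge c-\delta,\quad f\text{ is a maximum flow in }(N,A,\bar c,s,t). \tag{1}
$$

We build an auxiliary digraph $(N,E)$ whose arcs have *prices*. Each $a\in A$ has a forward copy. Its price is $c(a)-f(a)$ if this is at most $\delta(a)$, and $\infty$ otherwise. If $f(a)>0$, there is also a reversed copy of price $\infty$.

A *cut* is a set $S\subseteq N$ with $s\in S$ and $t\notin S$, and $\partial S$ is the set of arcs of $E$ leaving it. The cut is *finite* if all prices in $\partial S$ are finite. For a finite cut, let $c^S$ equal $f$ on the arcs of $G$ leaving $S$, and $c$ elsewhere.

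**Theorem 2.1** (reduction to cuts). *For every finite cut $S$, the vector $c^S$ is feasible for (1). For every feasible $\bar c$ there is a finite cut $S$ with $|c-c^S|\le|c-\bar c|$ in each coordinate.*

*Proof.* A feasible flow is maximum exactly when some cut has all leaving arcs saturated and no flow on its entering arcs. A finite cut $S$ has this property for $c^S$. Conversely, a cut with this property for $\bar c$ is finite, and $\bar c=f$ on its leaving arcs. □

Symmetric norms are monotone in the absolute values of the coordinates. Hence IMFS asks for a finite cut whose price vector has minimum norm. Taking $f=0$ and $\delta=c$ gives an arbitrary instance of minimum-norm $s$–$t$ cut.

In the *budgeted cut problem*, we are given an integer $T$ and a digraph $(N,E)$ with terminals $s,t$ and $|N|,|E|<2^T$. Each arc has $T$ costs $w_1(e),\dots,w_T(e)\in[0,T]$, all multiples of $2^{-T}$. For $R\subseteq E$, put

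$$
\mathbf w(R)=(w_1(R),\dots,w_T(R)),\qquad w(R)=\sum_i w_i(R).
$$

We call $w(R)$ the *total cost* of $R$. Sections 3 and 4 prove the following result.

**Theorem 2.2** (budgeted cuts). *There are constants $\gamma>0$ and $T_0$ and a randomized algorithm, running in time $2^{O(T)}$, with the following property for $T\ge T_0$. If some cut $S^*$ has $\|\mathbf w(\partial S^*)\|_\infty\le1$, then with probability $1-2^{-\Omega(T^2)}$ the algorithm finds a cut $S$ with $\|\mathbf w(\partial S)\|_\infty\le T^{1-\gamma}$.*

*Proof of Theorem 1.1.* Delete isolated nodes other than $s,t$. Put $T=\max\{T_0,\lceil\log_2m\rceil+3\}$ and $\rho=T^{1-\gamma}$. A graph search finds a cut with all prices zero if there is one, so assume there is none.

Enumerate all finite positive prices $r$, and all sequences $r=\tau_1\ge\dots\ge\tau_T$ with values in $\{r2^{-j}:0\le j\le T\}$. There are $2^{O(T)}$ choices. For each choice define the costs as follows:

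- $w_1(e)=T$ if the price of $e$ exceeds $\tau_1$;
- $w_i(e)=2^{1-i}$, for $i\ge2$, if the price of $e$ exceeds $\tau_i$;
- all other costs are zero.

Run the algorithm of Theorem 2.2. If it returns a cut $S$ with all costs at most $\rho<T$, then $S$ is finite, and we list $c^S$. For $T_0$ large enough, with probability at least $1/2$ all runs whose hypothesis holds succeed.

Let $S^*$ be any finite cut, with prices $r_1\ge r_2\ge\cdots$ padded with zeros. Take $r=r_1$, and let $\tau_i$ be the least permitted value that is at least $r_{2^{i-1}}$. Then $S^*$ satisfies the hypothesis of Theorem 2.2, and $\tau_T=r2^{-T}$. Let $S$ be the cut returned.

Let $n_S(z)$ count the prices in $\partial S$ that exceed $z$. It is zero for $z\ge\tau_1$. For $\tau_T\le z<\tau_1$, take the first $i$ with $\tau_i\le z$. Then $r_{2^{i-2}}>\tau_{i-1}/2>z/2$, so

$$
n_S(z)\le\rho\,2^{i-1}\le2\rho\, n_{S^*}(z/2).
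$$

The sum of the $k$ largest prices in $\partial S$ is $\int_0^\infty\min\{k,n_S(z)\}\,dz$. The range $z<\tau_T$ contributes at most $r_1$. Hence, for every $k$, this sum is at most $4\rho+1$ times the corresponding sum for $S^*$. Domination of all these sums implies domination in every symmetric norm, by Ky Fan's principle [4, Ch. IV]. Theorem 2.1 completes the proof. □

## 3. Auxiliary results

From now on $T$ is sufficiently large, and

$$
\varepsilon=T^{-1/25},\qquad \kappa=\varepsilon^{1/10},\qquad L=T^{3/5},\qquad \Delta=\varepsilon/L=T^{-0.64}.
$$

The integer $q\ge8$ is an absolute constant, fixed at the end of this section. For a random vector $V$ we use the norm $[\![V]\!]=(\mathbb E\|V\|_q^q)^{1/q}$. Irrational parameters and uniform random numbers are represented to $2^{O(T)}$ bits.

Fix $P\subseteq N$. Let $E(P)$ be the set of arcs with both ends in $P$. For $X\subseteq P$, let $\partial_PX$ be the set of arcs from $X$ to $P\setminus X$. A *point* is a pair $z=(x,\ell)\in[0,1]^P\times[0,1]^{E(P)}$ such that

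$$
\ell_e\ge x_u-x_v\quad\text{for } e=(u,v),\qquad \sum_e w_i(e)\ell_e\le1\quad\text{for }1\le i\le T. \tag{2}
$$

The *mass* $\mu(v)$ of a node is $\sum_{e\ni v}w(e)\ell_e$, rounded up to a multiple of $2^{-T}$. Thus $\mu(P)\le3T$. Define

$$
\varphi(\ell,x)=\ell\ln\frac{1+x}{\ell^2},\qquad 
\Phi(z)=\sum_{e=(u,v)}w(e)\big(\varphi(\ell_e,x_u)+\varphi(\ell_e,x_v)\big),
$$

with $\varphi(0,x)=0$. A *centre* of a nonempty polytope $Q$ of points is a member that maximizes $\Phi$ up to an additive error of 1. The next proof shows that $\Phi$ is concave, so a centre can be computed by the ellipsoid method [11].

**Lemma 3.1** (progress). *On all points, $0\le\Phi=O(T^2)$. Let $z$ be a centre of $Q$ with mass $\mu$, let $z'\in Q$, and suppose that*

$$
\sigma:=\sum_v\mu(v)|x_v-x'_v|+\sum_e w(e)|\ell_e-\ell'_e|\ge\varepsilon T.
$$

*Then $\Phi(z')\le\Phi(z)-\Omega(\sigma^2/T)$.*

*Proof.* The first claim follows from $\ell\ln(1/\ell)\le\ell\ln M+1/M$, with $M=T^22^T\ge w(E)$.

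For $\bar\ell>0$, put $\xi=\ell/\bar\ell$ and $\zeta=(1+x)/(1+\bar x)$. The tangent plane of $\varphi$ at $(\bar\ell,\bar x)$ exceeds $\varphi(\ell,x)$ by

$$
\bar\ell\Big[(\xi\ln\xi-\xi+1)+\big(\xi\ln\tfrac{\xi}{\zeta}-\xi+\zeta\big)\Big]
\ge\bar\ell\Big[(\sqrt\xi-1)^2+(\sqrt\xi-\sqrt\zeta)^2\Big].
$$

In particular, $\varphi$ is concave.

Apply this to each term of $\Phi$ at $\bar z=(z+z')/2$. Terms with $\bar\ell=0$ vanish. In the others $\xi,\zeta\le2$, so the excess is $\Omega\big(\bar\ell(|\xi-1|+|\zeta-1|)^2\big)$. Moreover,

$$
\bar\ell|\xi-1|=|\ell-\ell'|/2,\qquad \bar\ell|\zeta-1|\ge\ell|x-x'|/8.
$$

Since $\sum_e w(e)\bar\ell_e\le T$, the Cauchy–Schwarz inequality gives

$$
2\Phi(\bar z)-\Phi(z)-\Phi(z')=\Omega((\sigma-1)^2/T).
$$

The term $-1$ accounts for the rounding of $\mu$. Finally, $\Phi(\bar z)\le\Phi(z)+1$, and $\sigma^2/T\ge\varepsilon^2T$ is large. □

A semimetric is of *negative type* if its square root is Euclidean. We use the following theorem, due to [3, 13, 6] and stated in this form in [2, Th. 3.1].

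> There are constants $C,p_0>0$ such that, for every $n$-point metric $d$ of negative type and every $\tau>0$, there is a random set $B$ satisfying $\Pr[v\in B,\ d(u,B)\ge\tau/(C\sqrt{\log n})]\ge p_0$ whenever $d(u,v)\ge\tau$.

Its proof is constructive and samples $B$ in randomized polynomial time.

**Lemma 3.2** (cells). *Given a point, one can compute in expected time $2^{O(T)}$ a partition of $P$ into cells and a function $h:P\to[0,L]$, constant on cells, with the following properties. Call a cell* large *if its mass is at least $T^{1/4}$, and let $\Lambda$ be the union of the large cells.*

*(a) The arcs $e=(u,v)$ joining different cells satisfy*
$$\sum_e w(e)\,(h(u)-h(v)+1)_+\le LT.$$

*(b) For every $S\subseteq P$ with $w(\partial_PS)\le T$, some union $U$ of large cells satisfies $\mu((S\triangle U)\cap\Lambda)\le\varepsilon T$.*

*Proof.* Start with one cell and refine repeatedly. Give an ordered pair $(u,v)$ in a common large cell $C$ the demand $\mu(u)\mu(v)/\mu(C)$. The total demand is at most $3T$.

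Maximize the demand-weighted sum of $d(u,v)$ over semimetrics $d\le1$ of negative type and vectors $p\in[0,1]^P$, subject to

$$
|p_u-p_v|\le d(u,v),\qquad \sum_{e=(u,v)}w(e)\big(d(u,v)+p_u-p_v\big)\le2T.
$$

This is a semidefinite program. It has an interior point, given by $p=1/2$ and a small multiple of the discrete metric. So we can find a feasible solution within 1 of the optimum.

Stop if its value is less than $\varepsilon T/2$. A set $S$ as in (b) gives the feasible solution $p=1_S$, $d(u,v)=|p_u-p_v|$. Its value is at least

$$
\sum_{C\text{ large}}\min\{\mu(C\cap S),\mu(C\setminus S)\}.
$$

Hence (b) holds when we stop.

Otherwise, the pairs with $d(u,v)\ge\varepsilon/12$ have demand at least $\varepsilon T/4$. By the quoted theorem, there is $\eta=\Theta(\varepsilon/\sqrt T)$ such that, with constant probability, the pairs with $v\in B$ and $d(u,B)\ge\eta$ have demand $\Omega(\varepsilon T)$. Sample until this happens, and put

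$$
g^\pm(v)=p_v\pm\min\{\eta,d(v,B)\},\qquad h^\pm(v)=1+\lfloor g^\pm(v)/\eta+o^\pm\rfloor .
$$

We have $g^\pm(u)-g^\pm(v)\le d(u,v)+p_u-p_v$. By averaging, the offsets $o^\pm\in[0,1)$ can therefore be chosen so that

$$
\sum_{e=(u,v)}w(e)(h^\pm(u)-h^\pm(v))_+\le2T/\eta.
$$

Refine all cells by the values of $h^+$ and $h^-$. Each pair just mentioned differs by at least $\eta$ in $g^+$ or in $g^-$, so it is separated.

Consider $\sum_C\mu(C)\ln(1+\mu(C)T^{-1/4})$, which is nonnegative and $O(T\log T)$. Refinement never increases it. Splitting a large cell $C$ into cells $C'$ decreases it by at least

$$
\sum_{C'}\mu(C')\frac{\mu(C)-\mu(C')}{2\mu(C)},
$$

which is half the separated demand. So there are $O(\varepsilon^{-1}\log T)$ refinements.

Let $h$ be the sum of all the functions $h^\pm$. Then $0\le h=O(\varepsilon^{-2}\sqrt T\log T)=o(L)$. On an arc joining different cells, some summand changes. Hence $(h(u)-h(v)+1)_+$ is at most twice the sum of the decreases of the summands along the arc. This proves (a). □

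A union of large cells is called a *pattern*. There are at most $2^{3T^{3/4}}$ patterns. An arc is a *core arc* if $\ell_e<\Delta$ and both its ends lie in the same large cell.

**Lemma 3.3** (separators). *Given a point, its cells and an interval $I\subseteq[0,1]$ of length $|I|>0$, one can sample $\theta\in I$ and $Z\subseteq P$ such that:*

*(a) $\{v:x_v\ge\theta\}\subseteq Z\subseteq\{v:x_v\ge\theta-3\varepsilon\}$.*

*(b) A core arc $e$ lies in $\partial_PZ$ with probability at most $\ell_e/|I|$. When it does, both its ends satisfy $|x_v-\theta|\le4\varepsilon$.*

*(c) The set $R(Z)$ of non-core arcs in $\partial_PZ$ satisfies $\mathbb E\|\mathbf w(R(Z))\|_q\le10\varepsilon T/|I|$.*

*Proof.* Choose $\theta\in I$, and $\xi_C\in[0,1]$ for each cell $C$, uniformly and independently. For $v\in C$ put

$$
g(v)=x_v+\Delta(2h(v)+\xi_C),\qquad Z=\{v:g(v)\ge\theta\}.
$$

For a cell $C$ that is not large, let $V_C=\mathbf w(E(C)\cap\partial_PZ)$. Given $\theta$, the mean of $\|V_C\|_1$ is at most $\mu(C)/(2\Delta)$. Resample $\xi_C$ until $\|V_C\|_1\le T^{1/4}/\Delta$. Given $\theta$, the variables $\xi_C$ remain independent and have densities at most 2. Claims (a) and (b) follow directly from the definition of $g$.

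For (c), there are three kinds of arcs. First, those with $\ell_e\ge\Delta$ have each of their $T$ costs summing to at most $1/\Delta$. Their cost vector has $q$-norm at most $T^{1/q}/\Delta\le\varepsilon T$.

Second, an arc with $\ell_e<\Delta$ joining different cells has $g(u)-g(v)\le2\Delta(h(u)-h(v)+1)$. It is cut with probability at most $8\Delta(h(u)-h(v)+1)_+/|I|$. By Lemma 3.2(a), these arcs contribute expected total cost at most $8\varepsilon T/|I|$.

The remaining arcs contribute at most $V=\sum_CV_C$. Given $\theta$, every coordinate of $V$ has mean at most $2/\Delta$. Conditional independence gives

$$
\mathbb E\|V\|_2^2\le\frac{2+T^{1/4}}{\Delta}\,\mathbb E\|V\|_1
\le\frac{6T^{1.89}}{|I|}\le\Big(\frac{\varepsilon T}{|I|}\Big)^2 .
$$

Adding the three bounds proves (c). □

We shall use the following consequence of Jensen's inequality. Suppose each arc of a fixed set $R$ belongs to a random subset $R'$ with probability at most $p$, with arbitrary dependence. Then

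$$
\mathbb E\,\mathbf w(R')\le p\,\mathbf w(R),\qquad [\![\mathbf w(R')]\!]\le p^{1/q}\|\mathbf w(R)\|_q. \tag{3}
$$

The next lemma obtains the accuracy of a vote among $O(\log T)$ samples while paying for only a constant number of them.

**Lemma 3.4** (voting). *The following holds for every sufficiently large constant $q$. Let $X$ be a random subset of $P$, let $y_v=\Pr[v\in X]$, and let $\vartheta\in[0,1]$. From $O(\log T)$ independent copies $X^1,X^2,\dots$ one can form $Y\subseteq P$ such that:*

*(a) If $y_v\ge\vartheta+0.02$, then $\Pr[v\notin Y]\le T^{-q}$. If $y_v\le\vartheta-0.02$, then $\Pr[v\in Y]\le T^{-q}$.*

*(b) $\mathbf w(\partial_PY)\le\sum_{j\le q^2}\mathbf w(\partial_PX^j)+V$, where $V\ge0$ and*
$$\mathbb EV\le0.01\,\mathbb E\,\mathbf w(\partial_PX),\qquad [\![V]\!]\le0.01\,[\![\mathbf w(\partial_PX)]\!].$$

*Proof.* Divide the copies into consecutive blocks of sizes $k_l=q^28^l$, for $l=0,1,\dots$. Stop at the first block with $k_l\ge5000\,q\ln T$. Let $y^l$ be the average of the indicator vectors in block $l$, and put $r_l=(1-2^{-l})/100$. Define

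$$
Y_0=\{y^0\ge\vartheta\},\qquad 
Y_l=\big(Y_{l-1}\cup\{y^l\ge\vartheta+r_l\}\big)\cap\{y^l\ge\vartheta-r_l\}.
$$

Let $Y$ be the last of these sets. Each $Y_l$ lies between the two threshold sets of $y^l$, so Hoeffding's inequality gives (a).

An arc of $\partial_PY_l\setminus\partial_PY_{l-1}$ leaves a threshold set of $y^l$. Hence it leaves some copy $X'$ in block $l$. It also has an end $v\in Y_l\triangle Y_{l-1}$, and such an end satisfies

$$
|y^l_v-y^{l-1}_v|>r_l-r_{l-1}=2^{-l}/100.
$$

Fix a copy $X'$ in block $l$ and condition on it. The mean of $y^l_v-y^{l-1}_v$ has absolute value at most $1/k_l\le2^{-l}/200$. The squared ranges of its independent summands add up to at most $9/k_l$. By Hoeffding's inequality, a given arc has an end with such a large difference with probability at most

$$
p_l=4\exp(-q^22^l/180000).
$$

Apply (3) to $\partial_PX'$, and sum over the copies in all blocks $l\ge1$. This proves (b), because $\sum_{l\ge1}k_lp_l^{1/q}\to0$ as $q\to\infty$. □

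We also need a version of Rosenthal's inequality [16] whose leading factor is close to 1.

**Lemma 3.5** (sums). *Let $V_1,\dots,V_k$ be independent nonnegative random vectors with $\|\mathbb EV_j\|_q\le\alpha$ and $[\![V_j]\!]\le\beta$. Then*

$$
\Big[\!\!\Big[\sum_jV_j\Big]\!\!\Big]\le(6k)^{1/q}\beta+2q^qk\alpha.
$$

*Proof.* Consider one coordinate, with summands $\xi_j$ and sum $\Sigma$. Distinguishing whether $\Sigma-\xi_j\le\xi_j/(q-1)$ gives

$$
\Sigma^{q-1}\le3\xi_j^{q-1}+q^q(\Sigma-\xi_j)^{q-1}.
$$

Multiply by $\xi_j$, sum over $j$ and use independence:

$$
\mathbb E\Sigma^q\le3\sum_j\mathbb E\xi_j^q+q^q(\mathbb E\Sigma)(\mathbb E\Sigma^q)^{1-1/q}.
$$

One of the two terms on the right is at least half the left side. Hence $\mathbb E\Sigma^q\le6\sum_j\mathbb E\xi_j^q+(2q^q\,\mathbb E\Sigma)^q$. Sum over the coordinates and take $q$-th roots. □

We now fix $q\ge8$ so that Lemma 3.4 holds and $(18q^2)^{1/q}\le1.02$.

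## 4. Algorithm for IMFS

It remains to prove Theorem 2.2. Let $H$ be the largest integer with $(5q^2)^{2H}\le\kappa^{-1/2}$, so that $H=\Theta(\log T)$. Put

$$
b=T/H,\qquad W=(3/4)^HT,\qquad \alpha_\nu=(4q^2)^\nu\sqrt\kappa\,T,\qquad \beta_\nu=4(1.1)^\nu W.
$$

For a suitable constant $\gamma>0$,

$$
H\kappa T\le W,\qquad \alpha_{2H}\le0.64^HT=o(W),\qquad \beta_{2H}\le4(0.91)^HT\le T^{1-\gamma}. \tag{4}
$$

### Tasks

A *penalty* on $P$ is a nonnegative linear combination of the functions $x_v$ and $1-x_v$, for $v\in P$. It is evaluated on sets through their indicator vectors.

A *task* $(P,\pi,F,i,j)$ consists of a node set $P$, a penalty $\pi$, a set $F\subseteq E$ of candidate arcs, and counters $i,j\in\{0,\dots,H\}$. We require $|F|<2^{T-jb}$. The *rank* of the task is $\nu=2H-i-j$.

An *answer* is an explicitly listed distribution of sets $X\subseteq P$ such that

$$
\pi(X)\le10\varepsilon T\ \text{ always},\qquad 
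\|\mathbb E\,\mathbf w(\partial_PX)\|_q\le\alpha_\nu,\qquad 
[\![\mathbf w(\partial_PX)]\!]\le\beta_\nu. \tag{5}
$$

The root task has $P=N$, $\pi(x)=T(1-x_s)+Tx_t$, $F=E$ and $i=j=0$. Every set in an answer to it is a cut. By (4), one of these cuts satisfies the conclusion of Theorem 2.2.

For the analysis, fix $S^*$ as in that theorem and put $E^*=\partial S^*$. Let $\omega(P)$ be the total cost of the arcs of $E^*$ whose tails lie in $P$. A task is *honest* if

$$
\pi(S^*\cap P)\le\varepsilon T,\qquad \omega(P)\le(3/4)^iT,\qquad 
w\big((E^*\cap E(P))\setminus F\big)\le j\kappa T. \tag{6}
$$

The root task is honest. The algorithm may report failure on tasks that are not honest.

A task is *terminal* if $i=H$ or $j=H$. For such a task, look for a point with

$$
\pi(x)\le\varepsilon T,\qquad \sum_e w(e)\ell_e\le W.
$$

Report failure if there is none. Otherwise take $X=\{v:x_v\ge\theta\}$, with $\theta$ uniform in $[1/4,3/4]$, conditioned on $w(\partial_PX)\le4W$. This event has probability at least $1/2$. Each cost $w_k(\partial_PX)$ therefore has mean at most 4, and $\pi(X)\le4\varepsilon T$. So (5) holds.

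### States

A nonterminal task explores a tree of *states*. A state contains:

- a polytope $Q$ of points on $P$;
- an ordered partition $P=P_1\cup P_2\cup P_3$;
- a *credit* $\psi_e>0$ for each $e\in F\cap E(P_2)$.

Initially, $Q$ is given by (2) and $\pi(x)\le\varepsilon T$. Also $P_2=P$, and all credits are 1. The state is *exhausted* if its total credit is at most $2^{-2b}|F|$.

A point $(x,\ell)$ is *thin above* if the arcs $e=(u,v)\in E(P_2)$ with $x_u\ge0.55$ have $\sum w(e)\ell_e<\kappa T$. It is *thin below* if the same holds for the arcs with $x_u<0.45$. It is *thin* if either condition holds.

The children of a state are defined from a centre $z=(x,\ell)$ that is not thin, and from its cells. Divide $[0.45,0.55)$ into $\lceil\kappa^{-3}\rceil$ equal intervals. Choose one, $[\lambda^-,\lambda^+)$, such that the arcs whose tail values lie in it hold at most a fraction $\kappa^3$ of the credit. Put

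$$
E^+=\{(u,v)\in E(P_2):x_u\ge\lambda^+\},\qquad 
E^-=\{(u,v)\in E(P_2):x_u<\lambda^-\}.
$$

**Discard children.** There is one for each sign. It adds the constraint $\sum_{e\in E^\pm}w(e)\ell_e\le\kappa^4T$ to $Q$, and multiplies the credits in $E^\pm$ by $\kappa^3$.

**Split children.** Draw $T^2$ independent separators $Z$ from Lemma 3.3, with $I$ the upper half of $[\lambda^-,\lambda^+]$. Since $|I|\ge\kappa^3/40\ge3\varepsilon$, each $Z$ contains the tails of $E^+$ and no tail of $E^-$.

For a pattern $U$, define a penalty $\pi_{Z,U}$ as follows. Each core arc $e=(u,v)\in\partial_PZ$ contributes $w(e)(1-x_v)$ if its cell lies in $U$, and $w(e)x_u$ otherwise.

For every drawn $Z$ with $\|\mathbf w(R(Z))\|_q\le\kappa^5T$ and every pattern $U$, there are two children. Both add the constraint $\pi_{Z,U}\le\kappa^5T$ to $Q$. One moves $P_2\setminus Z$ to $P_1$, and the other moves $P_2\cap Z$ to $P_3$. At most $\kappa^{-4}$ splits are allowed on a path of the tree.

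Call an arc *backward* if it goes from $P_k$ to $P_l$ with $k>l$. Every backward arc leaves the separator of an earlier split. Let $\pi'$ be the sum of the penalties of the splits on the current path. A core arc of such a separator that leaves a set $X$ contributes its full cost to $\pi'(X)$. Consequently,

$$
\pi'\le\kappa T\ \text{ on }Q,\qquad 
\|\mathbf w(\text{backward arcs in }\partial_PX)\|_q\le\kappa T+\pi'(X)\quad\text{for all }X\subseteq P. \tag{7}
$$

### Rounds

A *round* takes a polytope, a centre $z=(x,\ell)$ of it, and an index set $K$. Either $K=\{1,2,3\}$, or $K=\{1,3\}$ and $z$ is thin.

First compute the mass $\mu$ and the cells of $z$. For each $k\in K$ and each pattern $U$, recursively solve a task on $P_k$ with penalty

$$
\pi_{k,U}(y)=\sum_{v\in\Lambda\cap P_k}\mu(v)\,|y_v-1_U(v)|.
$$

Its other parameters are $(F,i+1,j)$, with one exception. If $k=2$ and the state is exhausted, they are $(F',i,j+1)$, where

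$$
F'=\{e\in F\cap E(P_2):\psi_e\ge2^{-b}\}.
$$

In that case $|F'|\le2^{-b}|F|$, as required. All these subtasks have rank $\nu-1$.

Next define

$$
g_k(y)=\min_p\sum_{v\in\Lambda\cap P_k}\mu(v)|y_v-p_v|,
$$

where $p$ ranges over the convex hull of the vectors $1_U$ whose subtasks on $P_k$ were answered. If none was answered, put $g_k=\infty$.

If $g_k(x)\le2\varepsilon T$ for all $k\in K$, the round *succeeds*. The whole task then ends with the answer constructed in Lemma 4.1. Otherwise the round adds the polyhedral constraints $g_k\le\varepsilon T$, for $k\in K$, to its polytope.

The algorithm for a nonterminal task is:

```
EXPLORE(state):
   Q' := a copy of Q;
   While Q' is nonempty do
      run a round on Q', at a centre of Q', with K = {1,2,3};
   endwhile;
   If the state is exhausted then return;
   While Q is nonempty and its computed centre z is thin do
      run a round on Q, at z, with K = {1,3};
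   endwhile;
   If Q is nonempty then
      For each child defined from z do EXPLORE(child);
   endif.

EXPLORE(initial state);
If no round has succeeded then report failure.
```

By Lemma 3.1, an unsuccessful round either empties its polytope or lowers $\max\Phi$ on it by $\Omega(\varepsilon^2T)$. Similarly, a discard either empties $Q$ or lowers $\max\Phi$ by $\Omega(\kappa^2T)$, since $z$ is not thin. Thus, whether or not the task is honest,

$$
\text{each loop has }O(T/\varepsilon^2)\text{ rounds, and each path has at most }D=O(T/\kappa^2)\text{ discards.} \tag{8}
$$

**Lemma 4.1** (joining the pieces). *A successful round yields an answer to the current task.*

*Proof.* For $k\in K$, take a convex combination attaining $g_k(x)$. Mix the corresponding answers with the same coefficients. The resulting random set $X_k\subseteq P_k$ satisfies the last two bounds of (5) with rank $\nu-1$.

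Put $y_v=\Pr[v\in X_k]$ for $v\in P_k$. The first bound of (5) gives

$$
\sum_{v\in\Lambda\cap P_k}\mu(v)|y_v-x_v|\le12\varepsilon T.
$$

Call a node of $\Lambda\cap P_k$ *bad* if $|y_v-x_v|>0.05$. The bad nodes have mass $O(\varepsilon T)$.

*Choice of separators.* Put $\lambda_0=0.8$ and $\lambda_3=0.2$. If $2\in K$, put $\lambda_1=0.6$ and $\lambda_2=0.4$. Otherwise let $\lambda_1=\lambda_2$ be $0.6$ if $z$ is thin above, and $0.4$ if it is not.

Draw $Z_k$ from Lemma 3.3 with $I=[\lambda_k,\lambda_k+0.01]$, using the same set for $Z_1$ and $Z_2$ if $2\notin K$. Then $Z_0\subseteq Z_1\subseteq Z_2\subseteq Z_3$. The ends of the core arcs in $\partial_PZ_k$ have values within $0.02$ of $\lambda_k$.

By Lemma 3.3 and Markov's inequality, a draw has the following properties with probability at least $1/2$:

- $\|\mathbf w(R(Z_k))\|_q=O(\varepsilon T)$.
- The core arcs in $\partial_PZ_k$ have total cost $O(T)$, and those with a bad end have total cost $O(\varepsilon T)$.
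- If $2\notin K$, the core arcs in $\partial_PZ_1\cap E(P_2)$ have total cost $O(\kappa T)$.

These properties can be tested. Redraw until they hold, and then keep the separators fixed.

*Construction.* Independently for each $k\in K$, apply Lemma 3.4 on $P_k$ to $X_k$, with $\vartheta=(\lambda_{k-1}+\lambda_k)/2$. Call the result $Y_k$, and put $Y_2=\emptyset$ if $2\notin K$. Define

$$
X=\bigcup_{k=1}^3\Big(P_k\cap(Y_k\cup Z_{k-1})\cap Z_k\Big).
$$

Since $Z_0\subseteq X\subseteq Z_3$, we have $1_X\le10x$ and $1-1_X\le10(1-x)$. Hence $\pi(X)\le10\varepsilon T$. By (7), the cost vector of the backward arcs leaving $X$ has $q$-norm at most $11\kappa T$.

*The other arcs.* For $k\in K$, two kinds of arcs are called *errors*:

- core arcs of $\partial_PZ_k$ with tail in $Y_k$;
- core arcs of $\partial_PZ_{k-1}$ with head in $P_k\setminus Y_k$.

Let $e=(u,v)\in\partial_PX$, with $u\in P_k$, $v\in P_l$ and $k\le l$. Suppose that $e$ lies in none of $R(Z_0),\dots,R(Z_3)$. We know that $u\in Z_k$ and $v\notin Z_{l-1}$.

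**Case 1: $v\notin Z_k$.** Then $e$ is a core arc of $\partial_PZ_k$. If $k\in K$, the value $x_u$ is too small for $u$ to lie in $Z_{k-1}$. So $u\in Y_k$, and $e$ is an error. If $k\notin K$, then $k=2$. Either $l=2$, and $e$ is covered by the third property of the separators, or $l=3$. In the latter situation $x_v\ge0.38$, so $v\in Z_3$. Thus $v\notin Y_3$, and $e$ is an error.

**Case 2: $v\in Z_k$.** Then $l=k$ and $Z_{k-1}\ne Z_k$. Hence $k\in K$ and $v\notin Y_k$. If $u\in Y_k$, then $e\in\partial_{P_k}Y_k$. Otherwise $u\in Z_{k-1}$, and $e$ is an error.

*The cost.* If the relevant end of a possible error is not bad, its value $y_v$ is at least $0.03$ from $\vartheta$, on the correct side. By Lemma 3.4(a), this error has probability at most $T^{-q}$. By (3), all such errors together contribute $O(1)$ in the norm $[\![\cdot]\!]$. Collecting the bounds gives

$$
\mathbf w(\partial_PX)\le\sum_{k\in K}\mathbf w(\partial_{P_k}Y_k)+V',\qquad [\![V']\!]=O(\kappa T)\le\alpha_0.
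$$

Lemma 3.4(b) now gives

$$
\|\mathbb E\,\mathbf w(\partial_PX)\|_q\le3(q^2+0.01)\alpha_{\nu-1}+\alpha_0\le\alpha_\nu.
$$

Apply Lemma 3.5 to the at most $3q^2$ independent copies in Lemma 3.4(b). This gives

$$
[\![\mathbf w(\partial_PX)]\!]\le(1.02+0.03)\beta_{\nu-1}+6q^{q+2}\alpha_{\nu-1}+\alpha_0\le\beta_\nu,
$$

where the last inequality uses $\alpha_{2H}=o(W)$. Thus (5) holds. □

We next account for the random choices. For each set of cells computed by the algorithm, let $U^*$ be a pattern given by Lemma 3.2(b) for $S^*\cap P$.

Consider a separator drawn for a split. Only core arcs with an end in $(S^*\triangle U^*)\cap\Lambda$ contribute to $\pi_{Z,U^*}(S^*\cap P)$. By Lemma 3.3, both left sides in

$$
\|\mathbf w(R(Z))\|_q\le\kappa^5T,\qquad \pi_{Z,U^*}(S^*\cap P)\le\kappa^5T \tag{9}
$$

have expectation $O(\varepsilon T/\kappa^3)=O(\kappa^7T)$. So each draw satisfies (9) with probability at least $1/2$.

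Every instruction to sample until a test is passed also has constant success probability per trial. We abort the run if such an instruction needs more than $T^2$ trials. A run is *good* if it does not abort and every family of $T^2$ separators contains one satisfying (9).

**Theorem 4.2** (correctness of the algorithm). *Every distribution returned satisfies (5). In a good run, every honest task that is called receives an answer.*

*Proof.* The first claim follows from Lemma 4.1 and the treatment of terminal tasks. Neither argument used honesty.

For the second claim, use induction on the rank. Let $z^*$ be the point obtained by restricting $(1_{S^*},1_{E^*})$ to $P$ and $E(P)$.

An honest terminal task has $w(E^*\cap E(P))\le W$. For $i=H$, this follows from (6). For $j=H$, the set $F$ is empty, so it follows from (6) and (4). Hence $z^*$ satisfies the linear program, and the task is answered.

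Now consider an honest nonterminal task, and put $W_i=(3/4)^iT$. Call a state *true* if

$$
z^*\in Q\quad\text{and}\quad (\text{number of splits so far})\cdot\kappa^4T\le\omega(P_1\cup P_3)\le\tfrac34W_i.
$$

The initial state is true. We show that a true state has either a successful round or a true child. The tree is finite, so this proves the theorem.

In a true state, the subtasks on $P_1$ and $P_3$ for the pattern $U^*$ are honest. Whenever the subtask on $P_k$ for $U^*$ is honest, it is answered by induction. Then $g_k(1_{S^*})\le\varepsilon T$, so the corresponding new constraint keeps $z^*$.

**Case 1: the state is exhausted.** An arc of $(F\cap E(P_2))\setminus F'$ has belonged to more than $b/\log_2(\kappa^{-3})$ discarded sets. Since $z^*\in Q$, each discarded set contains arcs of $E^*$ of total cost at most $\kappa^4T$. By (8), the arcs of $E^*\cap E(P_2)$ lost in passing from $F$ to $F'$ have total cost at most

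$$
\frac{D\kappa^4T\log_2(\kappa^{-3})}{b}=O(\kappa^2T\log^2T)\le\kappa T.
$$

So the subtask on $P_2$ for $U^*$ is honest too. The polytope $Q'$ never becomes empty, and the first loop must end in success.

**Case 2: the state is not exhausted and $\omega(P_2)\le\frac34W_i$.** Again all three subtasks for $U^*$ are honest, and the first loop ends in success.

**Case 3: the state is not exhausted and $\omega(P_2)>\frac34W_i$.** The first loop changes only the copy $Q'$, and the second loop keeps $z^*$ in $Q$. If no round succeeds, the children are therefore created.

If $w(E^*\cap E^\pm)\le\kappa^4T$ for one of the signs, that discard child is true. Otherwise choose $Z$ satisfying (9), and the pattern $U^*$. Both $P_2\cap Z$ and $P_2\setminus Z$ have $\omega$-value greater than $\kappa^4T$.

Take the child that moves the part of smaller value. Then $\omega(P_1\cup P_3)$ grows by more than $\kappa^4T$. It remains below $\frac58W_i$, because the new $P_2$ has value above $\frac38W_i$. In particular, the limit on splits is respected. By (9), this child keeps $z^*$, so it is true. □

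**Theorem 4.3** (complexity of the algorithm). *The algorithm runs in time $2^{O(T)}$. If $S^*$ exists, a run is good with probability $1-2^{-\Omega(T^2)}$.*

*Proof.* We count the states of one task through their total credits. If $F=\emptyset$, there is only one state, so assume $F\ne\emptyset$.

By the choice of $[\lambda^-,\lambda^+)$, the two discard children together have at most $1+2\kappa^3$ times the credit of their parent. There are at most $\Gamma=2T^22^{3T^{3/4}}$ split children, and each has at most the credit of its parent.

Record a path as a word in the letters "discard" and "split". There are at most $(D+2)^{\kappa^{-4}+1}$ such words. The credits of all states therefore sum to at most

$$
(D+2)^{\kappa^{-4}+1}\,\Gamma^{\kappa^{-4}}(1+2\kappa^3)^D|F|
=2^{O(T^{0.77}+\kappa T)}|F|=2^{o(b)}|F|.
$$

A state with children is not exhausted, so its credit exceeds $2^{-2b}|F|$. It has at most $\Gamma+2$ children. Hence there are at most $2^{2b+o(b)}$ states.

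By (8), each state runs $O(T/\varepsilon^2)$ rounds. Each round calls at most $3\cdot2^{3T^{3/4}}$ subtasks. Thus a task calls at most $2^{3b}$ subtasks. The recursion has depth at most $2H$, so the total number of tasks is $O(2^{6bH})=O(2^{6T})$.

Each answer can be stored with at most $T+2$ sets in its support. Indeed, Carathéodory's reduction preserves the expectations of $\mathbf w(\partial_PX)$ and $\|\mathbf w(\partial_PX)\|_q^q$. The distribution in Lemma 4.1 is then computed by enumerating $2^{O(T^{3/4}\log T)}$ outcomes.

The bit lengths of the probabilities grow by a factor $2^{O(T^{3/4})}$ and an additive $2^{O(T)}$ per level, so they remain $2^{O(T)}$. The constraint coefficients do not grow, because masses are rounded. Thus all linear, concave and semidefinite programs are solved in time $2^{O(T)}$.

Finally, there are $2^{O(T)}$ occasions on which the run can cease to be good. Each has conditional probability $2^{-\Omega(T^2)}$, and a union bound applies. □

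Applying Theorems 4.2 and 4.3 to the root task proves Theorem 2.2, and hence Theorem 1.1.

## 5. Numerical examples

Take a path from $s$ to $t$ made of three bundles of parallel arcs, with $f=0$ and $\delta=c$. A solution must close at least one bundle. The last column below uses the symmetric norm $\max\{\|v\|_\infty,\|v\|_1/4\}$.

| Bundle closed | $l_1$ | $l_\infty$ | Mixed norm |
|---|---:|---:|---:|
| One arc of capacity 10 | **10** | 10 | 10 |
| Four arcs of capacity 3 | 12 | 3 | **3** |
| Twenty arcs of capacity 2 | 40 | **2** | 10 |

The three norms have three different optimal cuts.

The second example shows where the logarithmic loss comes from. Consider a budgeted cut instance consisting of a path of $T+1$ bundles, each with $T$ arcs. For $i\le T$, every arc of bundle $i$ has the $i$-th unit vector as its cost vector. The last bundle has one arc of each of these $T$ kinds.

Only the last bundle meets the budgets, but all bundles have total cost $T$. A minimum cut for the summed costs, as in [7], may therefore exceed a budget by the factor $T$.

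Threshold rounding of (2) can fail in the same way. Let $x$ fall by $1/T$ across each of the first $T$ bundles, with $\ell=1/T$ there and $\ell=0$ on the last bundle. This point satisfies (2), and each of its threshold cuts exceeds a budget by the factor $T$.

## 6. The case when lower and upper bounds can be modified

Suppose that the network also has lower bounds $l\le f$, and that $l(a)$ may be raised by at most $\delta'(a)$. The objective is now a symmetric norm of $(c-\bar c,\ l-\bar l)\in\mathbb R^{2m}$.

**Theorem 6.1** (lower bounds and minimum flows). *Theorem 1.1 also holds for this problem, and for its version in which $f$ must become a minimum flow.*

*Proof.* Keep the forward copies from Section 2, and give every arc $a$ a reversed copy. Its price is $f(a)-l(a)$ if this is at most $\delta'(a)$, and $\infty$ otherwise.

A feasible flow is maximum exactly when some cut has $f=\bar c$ on its leaving arcs and $f=\bar l$ on its entering arcs. Thus Theorem 2.1 carries over: a finite cut lowers the upper bounds of its leaving arcs to $f$ and raises the lower bounds of its entering arcs to $f$. The proof of Theorem 1.1 uses only the priced digraph, so it applies unchanged.

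As in [9], flow values may be negative. A minimum flow from $s$ to $t$ is then a maximum flow from $t$ to $s$. Exchanging the terminals proves the second statement. □

## 7. Conclusion

The inverse maximum flow problem under any symmetric norm, and equivalently the directed minimum-norm $s$–$t$ cut problem, has a randomized polynomial-time $O((\log m)^{1-\gamma})$-approximation for an absolute constant $\gamma>0$. One list of solutions serves all symmetric norms.

Our value of $\gamma$ is limited by the constant-factor growth of the expected costs whenever pieces are joined, and by the accuracy of the cells. We do not determine the best exponent attainable in polynomial time.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev, $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems, *Proc. STOC* (2005).

[2] S. Arora, J.R. Lee and A. Naor, Euclidean distortion and the sparsest cut, *J. Amer. Math. Soc.* **21** (2008) 1–21; arXiv:math/0508154.

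[3] S. Arora, S. Rao and U. Vazirani, Expander flows, geometric embeddings and graph partitioning, *J. ACM* **56** (2009).

[4] R. Bhatia, *Matrix Analysis*, Springer (1997).

[5] D. Chakrabarty and C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, *Proc. STOC* (2019).

[6] S. Chawla, A. Gupta and H. Räcke, Embeddings of negative-type metrics and an improved approximation to generalized sparsest cut, *ACM Trans. Algorithms* **4** (2008).

[7] K. Chen, J. Li, Y. Rabani and Y. Zhang, New results on a general class of minimum norm optimization problems, arXiv:2504.13489 (2025).

[8] M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk and S. Saurabh, Minimum bisection is fixed-parameter tractable, *SIAM J. Comput.* **48** (2019).

[9] A. Deaconu, The inverse maximum flow problem considering $l_\infty$ norm, *RAIRO-Oper. Res.* **42** (2008) 401–414.

[10] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* **19** (1999) 175–220.

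[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[12] C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, *J. Combin. Optim.* **8** (2004) 329–361.

[13] J.R. Lee, On distance scales, embeddings, and efficient relaxations of the cut cone, *Proc. SODA* (2005).

[14] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, *Inform. Comput.* **108** (1994) 212–261.

[15] L. Liu and J. Zhang, Inverse maximum flow problems under the weighted Hamming distance, *J. Combin. Optim.* **12** (2006) 395–408.

[16] H.P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* **8** (1970) 273–303.

[17] C. Yang, J. Zhang and Z. Ma, Inverse maximum flow and minimum cut problems, *Optimization* **40** (1997) 147–170.
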